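# Rounds, width and accuracy in log-concave sampling: a tight $d\log(1/\varepsilon)$ lower bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider sampling from a density $e^{-f}$ on $\mathbb R^d$, where $f$ is $1$-strongly convex and $2$-smooth and is accessed through its values. We prove that a sampler with $R$ rounds of $W$ queries and total variation error $\varepsilon$ satisfies $RW=\Omega(d\log(1/\varepsilon))$. This holds for all errors between $\exp(-\mathrm{poly}(d))$ and a small constant, even from a start whose density is within a constant factor of the target. It also holds under box constraints. Random walk Metropolis attains the unconstrained bound, so the query complexity at error $c^d$ is $\Theta(d^2)$. Earlier lower bounds for this problem were at most linear in $d$.

Zhou, Wang and Sugiyama stated an $\widetilde\Omega(d)$ bound on rounds at error $c^d$. Our theorem sharpens it to $\Omega(d)$ at linear width and extends it to a trade-off between rounds, width and accuracy. We also show that their bound cannot hold at every polynomial width. Our lower bound comes from continuing a statistic of the sampler's output analytically to a complex zero of the limiting normalizing constant.

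## 1 Introduction

We ask how many rounds of queries to a potential $f$ are needed to sample from $\pi_f\propto e^{-f}$ with total variation error $\varepsilon$. The number of rounds is the *adaptive complexity* [BS18], and the largest number of queries in one round is the *width* $W$. Throughout, $f$ is $1$-strongly convex and $2$-smooth, and $L=\log(1/\varepsilon)$.

At constant error and polynomial width the answer is $\Theta(\log d)$. The upper bound comes from parallel Picard methods [ACV24, ZS25]. The lower bound is due to Dogariu [Dog26], who lists the dependence on $\varepsilon$ as open. The Picard methods use width polynomial in $1/\varepsilon$, so they do not settle the case of exponentially small error.

That case is the subject of Zhou, Wang and Sugiyama [ZWS25]. Their main theorem asserts that error $O(c^d)$, for a constant $c<1$, requires about $d/(\alpha\log^3 d)$ rounds of polynomially many value queries, where $\alpha=\omega(1)$. Their starting distribution has density ratio $\exp(\widetilde O(d))$ with respect to the target.

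**Lower bound for unconstrained samplers.** Theorem 4.1 shows that, for every fixed $k$,
$$R\ \ge\ c_k\,\frac{d\,\min\{L,d^k\}}{W},$$
even when the starting distribution has density ratio at most $3$. In particular:

- At error $c^d$, for any fixed $c<1$, a sampler needs $\Omega(d^2/W)$ rounds. This is $\Omega(d)$ at width $O(d)$, with no logarithmic loss.
- Every polynomial width $d^s$, $s\ge1$, needs $\Omega(d)$ rounds at error $\exp(-d^s)$. If $L=d^{\omega(1)}$, every polynomial width needs superpolynomially many rounds.
- The total number of value queries is $\Theta_k(dL)$ for $\exp(-d^k)\le\varepsilon\le1/d$. The upper bound is attained by random walk Metropolis [ALPW24], which is therefore optimal among all algorithms in this range.

**The width must enter the bound.** The statement in [ZWS25] covers all polynomial widths, and in that generality it is false. Proposition C.2 reaches error $c^d$ in $O(\log^2 d)$ rounds of sufficiently large polynomial width. Section 3.1 locates the gap in the argument. Our proofs use no result of [ZWS25].

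| Quantity | Earlier lower bound | This paper | Upper bound |
|---|---|---|---|
| Queries, $\varepsilon=c^d$ | $\Omega(d)$ [ZS26a]† | $\Omega(d^2)$ | $O(d^2)$ [ALPW24] |
| Queries, $\log d\le L\le d^k$ | at most linear in $d$ | $\Omega_k(dL)$ | $O(dL)$ [ALPW24] |
| Rounds, $W=O(d)$, $\varepsilon=c^d$ | $d/(\alpha\log^3d)$, stated in [ZWS25] | $\Omega(d)$ | |
| Rounds, $W\le\mathrm{poly}(d)$, $L\le d^k$ | $\Omega(\log d)$ [Dog26] | $\Omega_k(dL/W)$ | $O(\log^2(dL))$ if $W\ge(dL)^A$ |

*Table 1: Bounds for value queries. $A$ is the absolute constant of Proposition C.2. † Proved for condition number at least $4$.*

**Lower bound for box-constrained samplers.** Theorem 5.1 gives the same bound on $[-1,1]^d$. Strongly log-concave, log-smooth targets on a box are the case left open in Table 1 of [ZWS25].

**Comparison to query complexity.** Lower bounds for gradient queries also apply to value queries. The closest one is by Zhou and Suzuki [ZS26a], building on [CDL+23]. For Gaussian targets with a fixed condition number at least $4$, they prove $\Omega(\min\{d,\log(d/\varepsilon)\})$. This stops growing at $\varepsilon=e^{-\Theta(d)}$, because $d$ gradients determine a centered Gaussian. At constant error, the gradient complexity for general potentials is superpolylogarithmic [ZS26b, SSE26] but only $d^{o(1)}$ [Ope26].

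We know of no earlier lower bound at constant condition number in which $d$ and $\log(1/\varepsilon)$ multiply. Our proof also gives $\Omega_k(L)$ gradient queries for $L\le d^k$, beyond the point where the Gaussian bound stops.

## 2 Preliminaries

**Sampling task and function class.** Let $\mathcal F$ be the class of $C^2$ functions on $\mathbb R^d$ with
$$I\preceq\nabla^2f\preceq2I,\qquad f(0)=0,\qquad\nabla f(0)=0.$$
The target $\pi_f$ has density proportional to $e^{-f}$ on a domain $\mathcal D$. We take $\mathcal D=\mathbb R^d$ except in Section 5. We write $|\cdot|$ for Euclidean norms and $\nu(F)=\int F\,d\nu$.

**Oracle.** As in [ZWS25], a query at $x$ returns the exact value $f(x)$.

**Adaptive algorithm class.** An algorithm runs for a fixed number $R$ of rounds and makes at most $W$ queries in each. The queries and the output are measurable functions of a random seed, the initial point and the answers from earlier rounds. These functions are defined for all possible answers. Computation is free.

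**Measure of the output.** An algorithm is $\varepsilon$-accurate on $f$ if the law $\rho$ of its output satisfies $\mathsf{TV}(\rho,\pi_f)\le\varepsilon$.

**Initialization.** A *warm start* is a point $x^0\sim\rho_0$ with $d\rho_0/d\pi_f\le3$. The algorithm sees $x^0$ but is not told $\rho_0$. Without a warm start it can draw its own initial point from $N(0,I/2)$, whose density ratio is at most $2^{d/2}$.

**Notion of complexity.** Let $\mathsf{Comp}_W(\varepsilon)$ be the least $R$ for which some algorithm of width $W$ is $\varepsilon$-accurate on every $f\in\mathcal F$. Define $\mathsf{Comp}^{\rm warm}_W(\varepsilon)$ in the same way for algorithms that receive a warm start and must succeed for every admissible $\rho_0$. An algorithm may ignore its initial point, so $\mathsf{Comp}_W\ge\mathsf{Comp}^{\rm warm}_W$. The case $W=1$ is the query complexity.

## 3 Technical overview

### 3.1 Existing techniques

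Lower bounds on rounds usually hide a chain of parameters and show that each round reveals one link [ZWS25, Dog26]. The hiding fails with some probability, and the argument says nothing about errors smaller than that probability.

This is the gap in [ZWS25]. Their Lemma 4.3 fails with probability $d^{-\omega(1)}$ over the instance and the algorithm's coins together. For their test set $S$ it therefore gives $\mathbb E\rho(S)\le d^{-\omega(1)}$, whereas their proof uses $\rho(S)=0$. The target mass of $S$ is exponentially small, so the weaker statement does not separate $\rho$ from $\pi_f$.

Zhou and Suzuki [ZS26a] avoid failure events by making two Gaussian ensembles exactly indistinguishable. Gaussian instances cannot give our bound for $L\gg d$, since $O(d^2)$ values determine them.

### 3.2 Technical challenges and our methods

We need a value query to be worth only a $1/d$ fraction of a useful observation. We also need to detect errors far below the probability $e^{-\Theta(d)}$ that our random potential leaves $\mathcal F$.

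Our potential contains two random fields of spherical $p$-spin type [CS92]. The first is large and acts as noise. The second changes the density by a bounded factor. Their coefficients are Gaussian, with correlation of order $\theta/\sqrt d$. The proof has two parts.

1. The normalizing constant of the bounded factor is close to $q(\theta)=1+\eta e^{-1/2}\cos\theta$. An accurate sampler gives a nearly unbiased estimate of its reciprocal, and $1/q$ has a complex pole.
2. The mean of a bounded statistic computed from $N$ queries extends holomorphically in $\theta$, with modulus $O(e^{CN/d})$ on a fixed disc. Discarding inadmissible potentials does not spoil this bound, because admissibility is imposed on each field separately.

A holomorphic function can imitate a function with a pole to precision $e^{-L}$ on an interval only by growing to size $e^{\Omega(L)}$. This forces $N=\Omega(dL)$.

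The approach is a relative of the polynomial method [NS94], with complex growth in place of degree. Weakly correlated pairs are standard in communication lower bounds [HLPS19], and the second part is close in spirit to Fourier growth bounds for protocols [GSTW23]. The use of complex zeros of partition functions goes back to Yang and Lee [YL52].

## 4 Lower bounds for unconstrained log-concave sampling

### 4.1 Lower bound in high dimension

**Theorem 4.1 (Strongly log-concave and log-smooth samplers).** For every integer $k\ge1$ there are $c_k,\varepsilon_k>0$ and $d_k$ such that, for all $d\ge d_k$, $0<\varepsilon\le\varepsilon_k$ and $W\ge1$,
$$\mathsf{Comp}_W(\varepsilon)\ \ge\ \mathsf{Comp}^{\rm warm}_W(\varepsilon)\ \ge\ c_k\,\frac{d\,\min\{\log(1/\varepsilon),\,d^k\}}{W}.$$

In Section 4.1, $c$ and $C$ denote positive constants that depend only on $k$ and may change from line to line. The dimension is large in terms of $k$. Every $o(1)$ refers to $d\to\infty$ and is uniform in $\varepsilon$ and in the algorithm.

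#### 4.1.1 Construction of hardness potentials

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $0$ on $[0,1/8]$ and $1$ on $[1/4,\infty)$. Set
$$u(x)=\chi\big(|x|/\sqrt d\big)\,\frac{x}{|x|},\qquad u(0)=0.$$
The map $u$ is smooth and odd, with $|u|\le1$. For every unit vector $v$ we have $|\partial_vu|\le C/\sqrt d$ and $|\partial_v^2u|\le C/d$.

Let $p=2k+2$ and $E=(\mathbb R^d)^{\otimes p}$, and let $\gamma$ be the standard Gaussian measure on $E$. For $a\in E$ define
$$\phi(x)=u(x)^{\otimes p},\qquad h_a(x)=\langle a,\phi(x)\rangle,\qquad \|a\|_*=\max_{|v_1|,\dots,|v_p|\le1}\langle a,v_1\otimes\dots\otimes v_p\rangle .$$
The unit sphere has a $1/(2p)$-net with at most $(1+4p)^d$ points. The norm $\|a\|_*$ is at most twice the maximum over $p$-tuples from this net. Hence
$$\gamma\big(\|a\|_*>S\sqrt d\big)\le(1+4p)^{pd}e^{-S^2d/8}.$$
Fix $S=S(k)$ so that the set $K=\{a:\|a\|_*\le S\sqrt d\}$ satisfies $\gamma(K^c)\le e^{-d}$. The product rule gives, for $a\in K$ and at every point,
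$$|h_a|\le S\sqrt d,\qquad|\nabla h_a|\le C,\qquad\|\nabla^2h_a\|_{\rm op}\le C/\sqrt d.\tag{1}$$

The hardness potentials are
$$f_{a,b}(x)=\frac34|x|^2-\beta\sqrt d\,h_a(x)-\log\frac{1+\eta\cos h_b(x)}{1+\eta},\qquad a,b\in K.\tag{2}$$
For $\eta\le1/2$, (1) bounds the Hessians of the last two terms by $C\beta$ and $C\eta$. Fix $\beta>0$ and $\eta\in(0,1/2]$, depending only on $k$, so that both bounds are at most $1/4$ and $2\beta S\le1/256$.

Let $\mu$ be the probability measure on $\mathcal D$ with density proportional to $e^{-3|x|^2/4}$. For all $a,b\in E$ define
$$\nu_a(dx)\propto e^{\beta\sqrt d\,h_a(x)}\mu(dx),\qquad\Phi(a,b)=\nu_a(\cos h_b).$$
The target associated with (2) is then
$$\pi_{a,b}(dx)=\frac{1+\eta\cos h_b(x)}{1+\eta\,\Phi(a,b)}\,\nu_a(dx).\tag{3}$$

**Lemma 4.2.** For $a\in K$ and $v\in E$,
$$\frac{d\nu_a}{d\mu}\le e^{d/256},\qquad\nu_a(|\phi|\ne1)\le e^{-d/256},\qquad\nu_a(h_v^2)\le Cd^{-p/2}|v|^2 .$$

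*Proof.* By (1), $d\nu_a/d\mu\le e^{2\beta Sd}$, which gives the first bound.

Under $\mu$ the coordinates are independent, and
$$\mathbb E\min\{x_i^2,1\}\ \ge\ \mathbb E\big[x_i^2\,\big|\,|x_i|\le1\big]\ \ge\ e^{-3/4}/3\ >\ 1/8 .$$
Hoeffding's inequality gives $\mu(|x|^2<d/16)\le e^{-d/128}$. Outside this event $|\phi|=1$, so the second bound follows from the first.

The measure $\nu_a$ is $1$-strongly log-concave, and it is symmetric because $p$ is even. For fixed $x'$, the function $x\mapsto\langle u(x),u(x')\rangle$ is odd and $C/\sqrt d$-Lipschitz. By Lemma A.1, the operator $\Sigma=\nu_a(\phi\phi^{\top})$ on $E$ satisfies
$$\|\Sigma\|_{\rm op}^2\le\|\Sigma\|_{\rm HS}^2=\iint\langle u(x),u(x')\rangle^{2p}\,\nu_a(dx)\,\nu_a(dx')\le Cd^{-p}.$$
This is the third bound. ∎

For $z\in(-1,1)$, let $\mathbb E_z$ denote expectation over the correlated pair
$$a\sim\gamma,\qquad b=za+\sqrt{1-z^2}\,w,$$
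where $w\sim\gamma$ is independent of $a$. Put $g(\theta)=e^{-1/2}\cos\theta$.

**Lemma 4.3 (The normalizing constant).** There are numbers $m\ge c\sqrt d$ and $\delta=C/\sqrt d$, and a set $K_0\subseteq K$ with $\gamma(K_0)\ge c/\sqrt d$, with the following property. For $a\in K_0$, $\theta\in[-1,1]$ and $1\le j\le d^k$,
$$\mathbb E_{\theta/m}\big[\,|\Phi(a,b)-g(\theta)|^j\ \big|\ a\,\big]\le\delta^j .$$

*Proof.* We first choose $K_0$ and $m$. Let $\mathcal E(a)=\nu_a(h_a)=\langle a,\nu_a(\phi)\rangle$. The map $a\mapsto\nu_a(\phi)$ is bounded, with bounded derivative $\beta\sqrt d\operatorname{Cov}_{\nu_a}(\phi)$. Gaussian integration by parts gives
$$\int\mathcal E\,d\gamma=\beta\sqrt d\int\Big(\nu_a(|\phi|^2)-|\nu_a(\phi)|^2\Big)\gamma(da).$$
The integrand is nonnegative, and by Lemma 4.2 it is $1-o(1)$ on $K$. Thus $\int\mathcal E\,d\gamma\ge(1-o(1))\beta\sqrt d$.

Since $|\mathcal E(a)|\le|a|$, Cauchy–Schwarz shows that $K^c$ contributes at most $d^{p/2}e^{-d/2}$ to $\int\mathcal E\,d\gamma$. On $K$ we have $\mathcal E\le S\sqrt d$. It follows that
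$$\gamma\big(a\in K:\ \mathcal E(a)\ge\beta\sqrt d/2\big)\ge c .$$
Divide $[\beta\sqrt d/2,S\sqrt d]$ into at most $C\sqrt d$ intervals of length at most $1$. For some $m$ in this range, the set $K_0=\{a\in K:|\mathcal E(a)-m|\le1\}$ has measure at least $c/\sqrt d$.

Now fix $a\in K_0$ and let $z=\theta/m$. Integrating over $w$ gives
$$\mathbb E_z[\Phi\mid a]=\nu_a\Big(e^{-(1-z^2)|\phi|^2/2}\cos(zh_a)\Big).$$
By (1) and Lemma A.1, $\nu_a(|h_a-m|)\le C$. Therefore
$$\big|\mathbb E_z[\Phi\mid a]-g(\theta)\big|\le|z|\,\nu_a(|h_a-m|)+z^2+\nu_a(|\phi|\ne1)\le C/\sqrt d .$$
By Lemma 4.2,
$$|\Phi(a,b)-\Phi(a,b')|\le\nu_a(|h_{b-b'}|)\le Cd^{-p/4}|b-b'|.$$
Apply Lemma A.1 to $w$. It bounds the conditional $L^j$ norm of $\Phi-\mathbb E_z[\Phi\mid a]$ by $C\sqrt j\,d^{-p/4}$. This is at most $C/\sqrt d$, because $j\le d^k$ and $p=2k+2$. ∎

We next bound what queries can reveal about the correlation. An *$n$-step procedure* receives an input $\xi$ and chooses $v_1,\dots,v_n\in E$ one at a time. After choosing $v_i$ it sees $\langle a,v_i\rangle$ and $\langle b,v_i\rangle$. It then outputs $Y\in[-1,1]$. Each choice, and the output, is a measurable function of $\xi$ and the observations so far.

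**Lemma 4.4 (Analytic continuation of the output).** Let $\sigma$ be a probability measure on inputs. Let $\alpha(a,\xi)\in[0,e^\ell]$ satisfy $\iint\alpha\,d\gamma\,d\sigma=1$. For any $n$-step procedure with $n<\dim E$, the function
$$\Psi(z)=\int\mathbb E_z\big[\alpha(a,\xi)\,\mathbf 1_K(b)\,Y\big]\,\sigma(d\xi)$$
extends holomorphically to $\{z\in\mathbb C:|z|<1/4\}$, where it satisfies
$$|\Psi(z)|\le\exp\big(8|z|^2(n+\ell)\big).$$

*Proof.* By Gram–Schmidt we may assume that $v_1,\dots,v_n$ are orthonormal. If a requested vector lies in the span of earlier ones, we replace it by a new orthogonal direction. The original observations can still be recovered. Write $s_i=\langle a,v_i\rangle$, $t_i=\langle b,v_i\rangle$ and $\tau=(s_i,t_i)_{i\le n}$.

*Step 1: a formula for real $z$.* Fix $\xi$. By rotation invariance and induction on $i$, the pairs $(s_i,t_i)$ are independent with density
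$$\Gamma_z(s,t)=\frac{\sqrt\zeta}{2\pi}\exp\Big(-\frac{s^2}2-\frac\zeta2(t-zs)^2\Big),\qquad\zeta=\frac1{1-z^2}.$$
The same induction shows that, given $\tau$, the projections of $a$ and $b$ onto $V=\{v_1,\dots,v_n\}^\perp$ are standard Gaussians with correlation $z$. For $y\in V$ set
$$\alpha_{\xi,\tau}(y)=\alpha\Big(\sum_is_iv_i+y,\ \xi\Big),\qquad\iota_{\xi,\tau}(y)=\mathbf 1_K\Big(\sum_it_iv_i+y\Big).$$
With $T_z$ the Gaussian noise operator on $V$ (Lemma A.2), we obtain
$$\Psi(z)=\iint Y(\xi,\tau)\,\langle T_z\alpha_{\xi,\tau},\iota_{\xi,\tau}\rangle\prod_{i=1}^n\Gamma_z(s_i,t_i)\,d\tau\,\sigma(d\xi).\tag{4}$$

*Step 2: continuation.* For complex $|z|<1/4$ we have $|\zeta-1|\le\frac{16}{15}|z|^2\le\frac1{15}$. The exponent in $\Gamma_z$ equals $-\frac\zeta2(s^2-2zst+t^2)$. Since $\operatorname{Re}\zeta-|\zeta z|\ge2/3$, we get $|\Gamma_z(s,t)|\le e^{-(s^2+t^2)/3}$.

By Lemma A.2, the inner product in (4) is holomorphic in $z$, with modulus at most $\|\alpha_{\xi,\tau}\|_{1+|z|^2}\le e^\ell$. The integrand is thus holomorphic and dominated, so (4) defines the extension.

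*Step 3: growth.* The bound is clear at $z=0$, so let $z\ne0$. A Gaussian integral gives $\int|\Gamma_z(s,t)|\,dt=(2\pi)^{-1/2}e^{-s^2/2}D(s)$, where
$$D(s)=\Big(\frac{|\zeta|}{\operatorname{Re}\zeta}\Big)^{1/2}\exp\left(\frac{s^2}2\Big[\frac{(\operatorname{Re}(\zeta z))^2}{\operatorname{Re}\zeta}-\operatorname{Re}(\zeta z^2)\Big]\right)\le e^{2|z|^2(1+s^2)} .$$
The inequality uses $|\zeta-1|\le\frac{16}{15}|z|^2$, $|\zeta|\le\frac{16}{15}$ and $\operatorname{Re}\zeta\ge\frac{14}{15}$.

Consider an auxiliary experiment, with expectation $\widetilde{\mathbb E}$. Draw $\xi\sim\sigma$ and $a\sim\gamma$ independently and run the procedure. Answer $v_i$ with $s_i=\langle a,v_i\rangle$ and with a number $t_i$ drawn, using fresh randomness, from the density proportional to $|\Gamma_z(s_i,\cdot)|$.

In this experiment the $s_i$ are independent standard Gaussians. Given $(\xi,\tau)$, the projection of $a$ onto $V$ is still standard Gaussian.

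Let $\lambda=8|z|^2<1/2$, so that $1+|z|^2\le1/(1-\lambda)$. By (4), Lemma A.2 and Hölder's inequality,
$$|\Psi(z)|\le\widetilde{\mathbb E}\Big[\|\alpha_{\xi,\tau}\|_{1/(1-\lambda)}\prod_iD(s_i)\Big]\le\Big(\iint\alpha^{1/(1-\lambda)}d\gamma\,d\sigma\Big)^{1-\lambda}\Big(\widetilde{\mathbb E}\prod_ie^{(1+s_i^2)/4}\Big)^{\lambda}.$$
The first factor is at most $e^{\lambda\ell}$. The second equals $(e^{1/4}\sqrt2)^{\lambda n}\le e^{\lambda n}$. ∎

#### 4.1.2 Proof of Theorem 4.1

**Verification of $f_{a,b}$.** Let $a,b\in K$. The Hessian of $f_{a,b}$ differs from $\frac32I$ by at most $\frac12$ in operator norm. Near the origin $f_{a,b}(x)=\frac34|x|^2$. Hence $f_{a,b}\in\mathcal F$.

**Initial condition.** We give the algorithm $x^0\sim\nu_a$. By (3), $d\nu_a/d\pi_{a,b}\le(1+\eta)/(1-\eta)\le3$, so this is a warm start.

**A statistic controlled by total variation.** Take an $\varepsilon$-accurate algorithm with at most $N=RW$ queries. By increasing $\varepsilon$ if necessary, we may assume $L\le d^k$. We must show $N\ge c\,dL$, so we may also assume $N\le dL$. In particular $N+1<\dim E$.

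Let $X$ be the output on $f_{a,b}$, and set
$$U(a,b)=\mathbb E\Big[\frac1{1+\eta\cos h_b(X)}\ \Big|\ a,b\Big].$$
The function inside the expectation takes values in $[0,2]$. By (3), its mean under $\pi_{a,b}$ is $1/(1+\eta\Phi)$. Hence
$$\Big|U(a,b)-\frac1{1+\eta\,\Phi(a,b)}\Big|\le2\varepsilon\qquad(a,b\in K).\tag{5}$$
For $\theta\in[-1,1]$ define
$$[F]_\theta=\frac{\mathbb E_{\theta/m}[\mathbf 1_{K_0}(a)\mathbf 1_K(b)F]}{\gamma(K_0)},\qquad P(\theta)=[U]_\theta,\qquad M_j(\theta)=\big[(\Phi-g(\theta))^j\big]_\theta .$$

**Continuation to a fixed disc.** Let $q=1+\eta g$. Choose $\theta_0\in\mathbb C$ with $\cos\theta_0=-\sqrt e/\eta$, so that $q(\theta_0)=0$. Choose a circle $\mathcal C$ of radius at most $1$ centered at $\theta_0$ on which $q$ has no zero. Put $r=|\theta_0|+1$. These choices depend only on $k$.

For $|\theta|\le2r$, the number $z=\theta/m$ satisfies $|z|^2\le C/d<1/16$. We apply Lemma 4.4 twice.

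First, let $\xi$ consist of $x^0\sim\mu$ and the algorithm's seed, and let
$$\alpha(a,\xi)=\frac{\mathbf 1_{K_0}(a)}{\gamma(K_0)}\,\frac{d\nu_a}{d\mu}(x^0)\le e^d .$$
By (2), a query at $x$ can be answered with the single step $v=\phi(x)$. One more step gives $h_b(X)$, and we output $Y=\frac12(1+\eta\cos h_b(X))^{-1}$. Then $P(\theta)=2\Psi(\theta/m)$, with $n=N+1$ and $\ell=d$. So $P$ extends holomorphically, and
$$|P(\theta)|\le Ce^{CN/d}\qquad(|\theta|\le2r).\tag{6}$$

Second, for $0\le j\le d^k$, let $\xi=(x_1,\dots,x_j)\sim\mu^{\otimes j}$ and
$$\alpha(a,\xi)=\frac{\mathbf 1_{K_0}(a)}{\gamma(K_0)}\prod_{i=1}^j\frac{d\nu_a}{d\mu}(x_i),\qquad Y=\prod_{i=1}^j\cos h_b(x_i).$$
Then $\Psi(\theta/m)=[\Phi^j]_\theta$, with $n=j$ and $\ell=(j+1)d$. The extension of $[\Phi^j]_\theta$ is therefore bounded by $C^{j+1}$ on the disc. By the binomial formula, $M_j$ also extends, and
$$|M_j(\theta)|\le C^{j+1}\qquad(|\theta|\le2r).\tag{7}$$

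On $[-1,1]$, Lemma 4.3 gives $|M_j|\le\delta^j$ for $j\ge1$. Since $b$ has law $\gamma$, we also have $|M_0-1|\le\gamma(K^c)/\gamma(K_0)=o(1)$ there. Let $\omega=\omega(r)$ be the exponent in Lemma A.3. That lemma and (7) give, for $|\theta|\le r$,
$$M_0(\theta)=1+o(1),\qquad|M_j(\theta)|\le C^{j+1}\delta^{\omega j}\quad(1\le j\le d^k).\tag{8}$$

**Bound of total variation distance.** Let $J=\lceil L/\log(1/\delta)\rceil$. Then
$$\delta^J\le\varepsilon,\qquad1\le J\le d^k,\qquad J\le1+\frac{3L}{\log d}.$$
Define the holomorphic function
$$G=q^JP-\sum_{j=0}^{J-1}(-\eta)^jq^{J-1-j}M_j .$$
Since $1+\eta\Phi=q+\eta(\Phi-g)$, summing a finite geometric series gives, for $\theta\in[-1,1]$,
$$G(\theta)=\left[\,q^J\Big(U-\frac1{1+\eta\Phi}\Big)+\frac{(-\eta)^J(\Phi-g)^J}{1+\eta\Phi}\,\right]_\theta .$$
By (5) and Lemma 4.3, $|G|\le2^{J+1}\varepsilon+2\delta^J\le2^{J+2}\varepsilon$ on $[-1,1]$. By (6) and (7), $|G|\le C^Je^{CN/d}$ for $|\theta|\le2r$. Lemma A.3 now gives
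$$|G(\theta)|\le\varepsilon^\omega C^Je^{CN/d}\qquad(|\theta|\le r).\tag{9}$$

On the circle $\mathcal C$ we have $|q|\ge c$ and
$$qP-M_0=q^{1-J}G+\sum_{j=1}^{J-1}\Big(-\frac\eta q\Big)^jM_j .$$
By (8), the last sum has modulus at most $C\sum_{j\ge1}(C\delta^\omega)^j=o(1)$. The left side is holomorphic inside $\mathcal C$ and equals $-M_0(\theta_0)$ at $\theta_0$. The maximum principle, (8) and (9) yield
$$1-o(1)\le\varepsilon^\omega C^Je^{CN/d}.$$
Taking logarithms,
$$\frac{CN}d\ \ge\ \omega L-C-\frac{CL}{\log d}.$$
The right side is at least $\omega L/2$ once $d\ge d_k$ and $\varepsilon\le\varepsilon_k$. Hence $RW=N\ge c_k\,dL$. ∎

**Remark 4.5 (Gradient queries).** The pair $(f_{a,b}(x),\nabla f_{a,b}(x))$ can be computed with the $d+1$ steps $\phi(x),\partial_1\phi(x),\dots,\partial_d\phi(x)$. For a first-order oracle the same proof therefore gives $RW\ge c_k\min\{L,d^k\}$, after decreasing $c_k$.

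### 4.2 Lower bound in fixed dimension

Some restriction on $L$ in terms of $d$ is needed in Theorem 4.1, because in fixed dimension the error can decay faster than exponentially. The factor $d$ persists in this regime, and its coefficient can be found exactly.

**Theorem 4.6.** For every fixed $d\ge1$, as $\varepsilon\to0$,
$$\mathsf{Comp}_1(\varepsilon)=\Big(\frac d2+o(1)\Big)\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)} .$$

The proof is in Appendix B.

## 5 Lower bound for box-constrained log-concave samplers

**Theorem 5.1.** Theorem 4.1 also holds for $\mathcal D=[-1,1]^d$, even if the algorithm may query $f$ outside the box.

*Proof.* Use the construction of Section 4.1.1 with this $\mathcal D$. The domain enters the proof in two places. First, $\nu_a$ must be symmetric and satisfy Lemma A.1. This holds because the box is symmetric and convex. Second, Lemma 4.2 uses that $\mu$ is a product measure with $\mathbb E\min\{x_i^2,1\}>1/8$. The calculation given there applies to the box unchanged. All remaining steps are identical. ∎

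## 6 Conclusions and future works

Sampling a well-conditioned log-concave distribution from its values costs order $d$ queries for each additional digit of accuracy, throughout the range $\exp(-\mathrm{poly}(d))\le\varepsilon\le1/d$. A parallel sampler must pay this cost in rounds or in width.

The bound is tight for the total number of queries. We have not shown that $O(\log d+dL/W)$ rounds suffice at every width, and this is the main remaining question. Our results concern a fixed budget and do not exclude samplers with a smaller expected cost. The transition between Theorems 4.1 and 4.6, and the dependence on the condition number, are also left open.

## A Useful tools

**Lemma A.1 (Concentration [BGL14]).** Let $\nu\propto e^{-V}$ on a convex subset of a Euclidean space, with $\nabla^2V\succeq I$. Every $1$-Lipschitz function $F$ satisfies $\operatorname{Var}_\nu F\le1$ and $\|F-\nu(F)\|_{L^j(\nu)}\le C\sqrt j$ for all $j\ge1$, where $C$ is absolute.

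**Lemma A.2 (Hypercontractivity [Nel73]).** On a standard Gaussian space, let $T_z$ multiply the Hermite component of degree $j$ by $z^j$. Let $F$ and $H$ be real and square integrable. For real $z$, we have $\langle T_zF,H\rangle=\mathbb E[F(a)H(b)]$, where $a,b$ are standard Gaussians with correlation $z$. The left side is holomorphic for $|z|<1$, and
$$|\langle T_zF,H\rangle|\le\|T_{|z|}F\|_2\|H\|_2\le\|F\|_{1+|z|^2}\|H\|_2 .$$

The first inequality is Cauchy–Schwarz in the Hermite basis. The second is Nelson's theorem.

**Lemma A.3 (Two-constants theorem; see [Ran95]).** For every $r\ge1$ there is $\omega\in(0,1]$ with the following property. Let $F$ be holomorphic near $\{|\theta|\le2r\}$. Suppose $|F|\le B$ on that disc, with $B\ge1$, and $|F|\le\epsilon$ on $[-1,1]$. Then $|F(\theta)|\le\epsilon^\omega B$ for $|\theta|\le r$.

*Proof.* We may assume $0<\epsilon\le1$. Let $H$ be harmonic on the disc slit along $[-1,1]$, with boundary values $1$ on the slit and $0$ on the circle. It is continuous and positive on $\{|\theta|\le r\}$. Let $\omega$ be its minimum there. Since $\log|F|$ is subharmonic, $\log|F|\le H\log\epsilon+(1-H)\log B$. For $|\theta|\le r$ this is at most $\omega\log\epsilon+\log B$. ∎

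## B Proof of Theorem 4.6

Constants in this appendix may depend on $d$. It suffices to show that the best error achievable with $N$ queries is $\exp(-(2/d+o(1))N\log N)$.

**Lower bound.** We use the polynomial method [NS94]. Let $n=N+1$ and $s=\lceil n^{1/d}\rceil$. Divide $[1,2]^d$ into cubes of side $1/s$ and choose $n$ of them. Inside the $i$-th cube place a smooth bump $\psi_i\ge0$ with $\|\nabla^2\psi_i\|_{\rm op}\le1/2$.

Rescaling one fixed bump gives $\mu(e^{\psi_i}-1)\ge cs^{-d-2}$, where $\mu=N(0,\frac23I)$. After reducing the amplitudes, we may assume that all these integrals equal $\Delta=c'n^{-1-2/d}\le1/n$.

For $y\in\{0,1\}^n$, the potential $\frac34|x|^2-\sum_iy_i\psi_i$ lies in $\mathcal F$. Its target gives the half-space $\{x_1<0\}$ mass $\frac12(1+\Delta\sum_iy_i)^{-1}$.

Each query reads at most one bit of $y$. The probability that the output lies in the half-space is therefore a polynomial in $y$ of degree at most $N<n$. Its sum over $\{0,1\}^n$ with signs $(-1)^{\sum_i y_i}$ vanishes. Consequently
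$$2^n\varepsilon\ \ge\ \frac12\sum_{j=0}^n\binom nj\frac{(-1)^j}{1+j\Delta}=\frac{n!\,\Delta^n}{2\prod_{j=1}^n(1+j\Delta)}\ \ge\ \frac12\Big(\frac{n\Delta}{2e}\Big)^n .$$
This gives $L\le\frac2dn\log n+O(n)$.

**Upper bound.** We interpolate and then reject, as Holzmüller and Bach do on a cube [HB23]. Choose a centered cube of side $C\sqrt{\log N}$ such that $e^{-|x|^2/2}$ has integral at most $N^{-2}$ outside it. Query a regular grid of order $N/\log N$ points in the cube. Multilinear interpolation gives $\hat f$ with $|f-\hat f|\le\epsilon_N=N^{-2/d+o(1)}$ on the cube.

The function equal to $e^{-\hat f+\epsilon_N}$ on the cube and $e^{-|x|^2/2}$ outside it dominates $e^{-f}$. Since $\int e^{-f}\ge1$, a rejection sampling trial with this envelope fails with probability at most $2\epsilon_N+N^{-2}$. Use the remaining $(1-o(1))N$ queries for independent trials. The output is an exact sample unless all trials fail, which has probability at most $N^{-(2/d-o(1))N}$. ∎

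## C Upper bounds

### C.1 Sequential samplers

Andrieu, Lee, Power and Wang prove that random walk Metropolis with $N(0,I/(4d))$ increments has $L^2$ spectral gap at least $c/d$ on $\mathcal F$, with $c$ absolute [ALPW24, Theorem 1]. Each step uses one value query. From a warm start the initial $\chi^2$ divergence is at most $2$, so $O(dL)$ steps suffice. From $N(0,I/2)$ the same argument gives $O(d(d+L))$ steps. Their Theorem 49 and Remarks 50–51 improve this to $O(d\log(d/\varepsilon))$ from a Gaussian start. Together with Theorem 4.1, this gives the following.

**Corollary C.1.** Fix $k$ and let $d$ be large. Then $\mathsf{Comp}^{\rm warm}_1(\varepsilon)=\Theta_k(dL)$ for $e^{-d^k}\le\varepsilon\le\varepsilon_k$, and $\mathsf{Comp}_1(\varepsilon)=\Theta_k(dL)$ for $e^{-d^k}\le\varepsilon\le1/d$.

### C.2 Wide samplers

The next proposition shows that a dependence on $W$ is unavoidable in Theorem 4.1. We do not optimize it.

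**Proposition C.2.** There is an absolute constant $A$ such that $\mathsf{Comp}_W(\varepsilon)=O(\log^2(dL))$ whenever $d\ge2$, $L\ge2$ and $W\ge(dL)^A$.

The proof combines known tools: stochastic localization [Eld13, EM22], its parallel simulation by Picard iteration [ACV24], and correction by a likelihood ratio on paths [BR05, CCRZ26]. Notation is local to this subsection. Write $\Lambda=dL$, and let "polynomial" mean polynomial in $\Lambda$.

We use the following case of [ZS25, Theorem 4.2]. Suppose $I\preceq\nabla^2V\preceq2I$, the initial KL divergence is at most $H_0$ with $H_0\ge2$, and gradients are available with error at most $\zeta/5$, where $0<\zeta<1$. Then one can sample within Wasserstein-2 distance $4\zeta$ of $\pi_V$ in $O(\log(dH_0/\zeta))$ rounds, using $\mathrm{poly}(d,1/\zeta,\log H_0)$ gradients.

*Proof.* **Estimating means.** Let $\mathsf m(t,y)$ be the mean of
$$\pi_{t,y}\propto\exp\big(-f(x)+\langle y,x\rangle-t|x|^2/2\big).$$
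The covariance of $\pi_{t,y}$ is at most $I/(1+t)$, so $\mathsf m(t,\cdot)$ is $1/(1+t)$-Lipschitz. Also $|\mathsf m(t,0)|\le\sqrt d$.

Suppose $t$, $|y|$ and $1/\zeta$ are polynomially bounded. After rescaling by $\sqrt{1+t}$, the cited sampler applies to $\pi_{t,y}$ from a standard Gaussian start, with $H_0$ polynomial. Finite differences give each gradient to any desired accuracy from $d+1$ values.

A coordinatewise median of means over independent runs then gives an estimate $\hat{\mathsf m}(t,y)$ with error at most $\zeta$. It takes $O(\log\Lambda)$ rounds and polynomially many queries. Its failure probability can be made $e^{-\mathrm{poly}(\Lambda)}$ for any prescribed polynomial.

**The proposal.** Let $T=C\Lambda^2$, and let $t_i=ih$, $0\le i\le n$, be a grid on $[0,T]$. Let $\Pi$ be the projection onto the centered ball of radius $CT\sqrt\Lambda$. Given a Brownian motion $B$, set $y_i^0=B_{t_i}$. For $0\le j\le J=\lceil C\log\Lambda\rceil$, compute in parallel over $i$
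$$v_i^j=\hat{\mathsf m}(t_i,\Pi y_i^j),\qquad y_i^{j+1}=B_{t_i}+h\sum_{l<i}v_l^j,$$
with an independent seed for each estimate. Put $v_t=v_i^J$ on $[t_i,t_{i+1})$ and $Y_t=B_t+\int_0^tv_s\,ds$. Finally draw $X$ from the Gaussian density $\varphi_Y=N(Y_T/T,I/T)$.

This takes $O(\log^2\Lambda)$ rounds. Let $\mathsf Q$ be the joint law of the seeds, $Y$ and $X$. Given the seeds, induction on $i$ shows that $v_i^j$ is determined by $Y$ up to time $t_i$. The input of each estimate depends only on $Y$ and on seeds with smaller time index.

**The likelihood ratio.** Under a second law $\mathsf P$, let $X\sim\pi_f$ and $Y_t=tX+B'_t$, with $X$, the Brownian motion $B'$ and the seeds independent. Define $v$ from $Y$ and the seeds by the same functions as before. Girsanov's formula gives
$$\frac{d\mathsf P}{d\mathsf Q}\propto\frac{\exp\big(-f(X)+\langle X,Y_T\rangle-T|X|^2/2\big)}{\varphi_Y(X)\exp\big(\int_0^T\langle v_t,dY_t\rangle-\frac12\int_0^T|v_t|^2dt\big)} .$$
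This weight can be computed from the grid values and one more query.

Write $\mathsf m_t=\mathsf m(t,Y_t)$. Under $\mathsf P$, the localization identities [EM22] state that $X$ given $Y$ has law $\pi_{T,Y_T}$, and that
$$dY_t=\mathsf m_t\,dt+d\widetilde B_t,\qquad d\mathsf m_t=\operatorname{Cov}(\pi_{t,Y_t})\,d\widetilde B_t$$
for a Brownian motion $\widetilde B$ in the filtration of $Y$. Hence
$$\log\frac{d\mathsf P}{d\mathsf Q}=\int_0^T\langle\mathsf m_t-v_t,d\widetilde B_t\rangle+\frac12\int_0^T|\mathsf m_t-v_t|^2dt+\log\frac{\pi_{T,Y_T}(X)}{\varphi_Y(X)} .\tag{10}$$

**Bounding the ratio.** Outside an event of $\mathsf P$-probability $\varepsilon^{10}/2$, the following hold.

- All estimates are $\zeta$-accurate.
- $|X|\le C\sqrt\Lambda$ and $\sup_{t\le T}|B'_t|\le C\sqrt{T\Lambda}$. In particular $\Pi Y_t=Y_t$, if the radius of the ball is large enough.
- $|\mathsf m_t-\mathsf m_{t_i}|\le C\sqrt{hd(L+\log(nd))}$ on each grid interval. Indeed, each coordinate of $\mathsf m_t$ is a martingale whose quadratic variation grows at rate at most $1$.

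On this event, $\Delta_i^j=|y_i^{j+1}-y_i^j|$ satisfies
$$\Delta_i^0\le\mathrm{poly}(\Lambda),\qquad\Delta_i^j\le\sum_{l<i}\frac h{1+t_l}\Delta_l^{j-1}+2T\zeta .$$
Let $H=\sum_{l<n}h/(1+t_l)\le1+\log(1+T)$. Iterating the recursion gives
$$\Delta_i^J\le\frac{H^J}{J!}\,\mathrm{poly}(\Lambda)+2T\zeta e^H .$$
Also $|v_{t_i}-\mathsf m_{t_i}|\le\zeta+\Delta_i^J$. Choose the constant in $J$ large, and choose $h$ and $\zeta$ to be small inverse polynomials. Then $\int_0^T|\mathsf m_t-v_t|^2dt\le1/(30L)$.

By the exponential martingale inequality, the probability that this bound holds and the first term of (10) exceeds $1$ is at most $e^{-15L}$. By Jensen's inequality and smoothness, the last term of (10) is at most
$$\int f\varphi_Y-f(X)\le\frac{2|X||B'_T|}T+\frac{|B'_T|^2}{T^2}+\frac dT\le1,$$
if the constant in $T$ is large. Thus the set $\mathcal G=\{d\mathsf P/d\mathsf Q\le e^3\}$ satisfies
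$$\mathsf Q(\mathcal G^c)\le\mathsf P(\mathcal G^c)\le\varepsilon^{10}.$$

**Selection.** Generate $M+1$ independent proposals in parallel, where $M=\lceil2e^3(L+1)\rceil$. Run the independence Metropolis chain through this list using the computed weights. This needs no further queries. Output the $X$-component of the final state.

Condition on all proposals lying in $\mathcal G$. The chain then has proposal $\mathsf Q(\cdot\mid\mathcal G)$ and invariant law $\mathsf P(\cdot\mid\mathcal G)$, with density ratio at most $2e^3$. Its kernel therefore dominates $(2e^3)^{-1}\mathsf P(\cdot\mid\mathcal G)$. The total variation error is at most
$$(M+2)\varepsilon^{10}+\big(1-(2e^3)^{-1}\big)^M\le\varepsilon .\qquad∎$$
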